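# The Statistical Price of Sparse Random Features under Polynomial Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, the worst-case test error of the Sparse Random Features algorithm of Yen et al. for every number of drawn features. The setting is least-squares regression with bounded features, bounded noise, a target in the unit ball of the kernel's Hilbert space, and kernel eigenvalues $O(i^{-\alpha})$, $\alpha>1$. Here ridge regression attains error $N^{-\alpha/(\alpha+1)}$ from $N$ samples. We show that the optimally tuned Sparse Random Features algorithm has the strictly slower worst-case rate $N^{-(\alpha+1)/(\alpha+3)}$. Past the optimal number of draws, its worst-case error grows polynomially with the number of draws until it reaches $N^{-1/2}$, however the $\ell_1$ penalty is retuned. One fixed problem gives the lower bound for all large $N$ and all tuning parameters. When the algorithm uses at most $\log N$ batches, the gap also occurs for the standard Fourier features of Matérn kernels on the line, with an input distribution and target depending on $N$. For the Laplacian kernel, the two rates are $N^{-3/5}$ and $N^{-2/3}$.

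## 1 Introduction

Random Features [2] replace a kernel machine by a linear model on $D$ sampled basis functions. Since accurate models may need a large $D$, Yen, Lin, Lin, Ravikumar and Dhillon [1] proposed to fit the weights under an $\ell_1$ penalty and discard the features of weight zero. They proved that the expected training objective of this Sparse Random Features algorithm exceeds a kernel benchmark by at most $O(1/D)$, and they observed test errors close to those of the kernel method. This suggests that one may draw as many features as time allows and leave the selection to the penalty.

For the ridge penalty, the passage from training to test error is well understood. If the eigenvalues of the kernel are $O(i^{-\alpha})$ and the target lies in its Hilbert space, the minimax excess risk from $N$ samples is of order $N^{-\alpha/(\alpha+1)}$ [3], and ridge regression on random features attains it [4]. For the $\ell_1$ penalty, the guarantee of [1] and the usual slow-rate argument give only $1/D+\sqrt{\log D/N}$. Later analyses of sparse random feature models use incoherence or restricted isometry [5, 6], or proportional asymptotics [7]. Petrini et al. [8] argue, partly heuristically, that sparse interpolation of noiseless smooth targets on the sphere can be worse than kernel interpolation. To our knowledge, it has remained open whether the guarantee of [1] can be strengthened to the statistical rate of the kernel method.

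In this paper, we show that it cannot, and we find how far it can be strengthened. For the square loss, with bounded features and noise and a target in the unit ball, the worst-case excess risk under the best penalty is, up to logarithmic factors,

$$
\Psi(N,D)=\begin{cases}
1/D, & D\le N^{(\alpha+1)/(\alpha+3)},\\[2pt]
\left(D/N^{\alpha+1}\right)^{1/(\alpha+2)}, & N^{(\alpha+1)/(\alpha+3)}\le D\le N^{\alpha/2},\\[2pt]
N^{-1/2}, & D\ge N^{\alpha/2}.
\end{cases}\tag{1}
$$

The minimum over $D$ is $N^{-(\alpha+1)/(\alpha+3)}$, which is the kernel rate with $\alpha$ replaced by $(\alpha+1)/2$. The upper bound improves the slow rate without any incoherence assumption. The lower bound holds on one fixed problem, even if the penalty, batch size and number of iterations are chosen with knowledge of the test error.

The gap is not confined to artificial dictionaries. We also obtain it for the usual Fourier features of one-dimensional Matérn kernels, which include the Laplacian kernel used in [1]. In this second example, the input distribution and target depend on $N$, and the algorithm is limited to $\log N$ batches.

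The closest lower bounds concern the Lasso on a given design. It can be confined to the slow prediction rate on correlated designs [9, 10]. Pathak and Ma [11] show that two column scales in a diagonal design make every penalty suboptimal for parameter estimation. We use the same conflict between scales, together with the noise-barrier idea of Bellec [12]. The new difficulty is that the user controls the design through $D$, and can avoid harmful columns by drawing fewer features. The eigenvalue condition limits how often such columns appear, and this limit determines the exponents in (1).

## 2 Problem Setup

We observe $N$ i.i.d. pairs $(x_n,y_n)$ with $x_n\sim\rho$ and

$$
y_n=f^*(x_n)+\xi_n,\qquad E[\xi_n\mid x_n]=0,\qquad |\xi_n|\le1. \tag{2}
$$

The excess risk of a predictor is $\mathcal E(f)=\|f-f^*\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$. We write $\langle f,g\rangle_N=\frac1N\sum_n f(x_n)g(x_n)$, with norm $\|\cdot\|_N$, and use the same notation for the vectors $y$ and $\xi$.

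### 2.1 Kernel and Feature Map

A jointly measurable family of features $\phi_h$ and a distribution $p$ over $h$ define the kernel $k(x,x')=E_h[\phi_h(x)\phi_h(x')]$. We assume that the features are bounded and that $f^*$ lies in the unit ball of the kernel's Hilbert space $\mathcal H$:

$$
|\phi_h(x)|\le 1,\qquad f^*=E_h[u(h)\phi_h]\ \text{ for some $u$ with } E_h[u(h)^2]\le1. \tag{3}
$$

In particular $|f^*|\le1$ and $|y_n|\le2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel operator $E_h[\phi_h\otimes\phi_h]$ on $L^2(\rho)$. For some $\alpha>1$ and $Q\ge1$, we assume

$$
\sum_{i>J}\mu_i=\min_{\dim V\le J}E_h\big[\operatorname{dist}_\rho(\phi_h,V)^2\big]\le QJ^{1-\alpha}\qquad\text{for all }J\ge1. \tag{4}
$$

The equality is the variational characterization of principal components. Up to the constant, the inequality is equivalent to $\mu_i=O(i^{-\alpha})$. We denote by $\mathcal P(\alpha,Q)$ the class of problems satisfying (2)–(4). Throughout, $c$ and $C$ are positive constants depending only on $\alpha$ and $Q$, and $L=\log N$.

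### 2.2 Random Features with the Ridge Penalty

Our benchmark is Theorem 2 of Rudi and Rosasco [4], with their parameters $r=1/2$ and $\gamma=1/\alpha$. Under (2)–(4), for continuous features and large $N$, ridge regression on order $N^{\alpha/(\alpha+1)}\log N$ random features has

$$
\mathcal E=O\big(N^{-\alpha/(\alpha+1)}\big) \tag{5}
$$

at any fixed confidence level. Both of our examples have continuous features, the first on a countable discrete space. We use (5) only for comparison.

## 3 Sparse Random Features as a Statistical Estimator

For finitely supported weights $w$, put $f_w=\sum_h w(h)\phi_h$ and

$$
F(w)=\lambda\|w\|_1+\tfrac12\|y-f_w\|_N^2,\qquad\lambda>0 .
$$

Let $h_1,h_2,\dots$ be i.i.d. draws from $p$, independent of the data. The algorithm of [1] reads the first $D=RT$ of them in $T$ batches of size $R$.

---

**Algorithm 1** Sparse Random Features [1]

Start from an empty working set $A$. For $t=1,\dots,T$:

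1. Insert the next $R$ draws into $A$.
2. Let $w^t$ minimize $F$ among weights supported on $A$.
3. Delete from $A$ each $h$ with $w^t(h)=0$.

Return $\hat w=w^T$ and $\hat f=f_{\hat w}$.

---

Ties may be broken by any measurable rule that does not use future draws. The case $T=1$ is the Lasso on $D$ random features. If $w$ minimizes $F$ on a set $A$, then $F(w)\le F(0)$, and the residual $e=y-f_w$ satisfies the optimality conditions

$$
|\langle e,\phi_h\rangle_N|\le\lambda\quad(h\in A),\qquad \langle e,f_w\rangle_N=\lambda\|w\|_1. \tag{6}
$$

### 3.1 Convergence Analysis

The analysis has two parts: an upper bound for every problem in the class, and one problem that matches it. Define

$$
v=\min\Big\{\big(D/N^{\alpha+1}\big)^{\frac1{\alpha+2}},\,N^{-1/2}\Big\},\qquad
\epsilon_N=N^{-\frac{\alpha+1}{\alpha+3}},\qquad
D_\epsilon=\epsilon^{\alpha+2}N^{\alpha+1}.
$$

Then $\Psi=\max\{1/D,v\}\ge\epsilon_N$, $\ Nv\ge N^{1/(\alpha+2)}$, and $\epsilon D_\epsilon=(\epsilon/\epsilon_N)^{\alpha+3}$. Also $D_v\le D$, with equality when $v<N^{-1/2}$. All lemmas are proved in the appendix. The first is a form of Theorem 2 and Corollary 2 of [1].

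**Lemma 1.** *Under (3), for every data set and all $R,T,\lambda$, the expectation over the draws satisfies*

$$E[F(\hat w)]\le\lambda+\tfrac12\|\xi\|_N^2+2/D.$$

The next lemma is the main step of the upper bound. Condition (4) says that an average feature is close to the leading eigenspace. By enlarging that space with the few exceptional draws, we make every drawn feature close to it. Dalalyan, Hebiri and Lederer [9] showed, for fixed designs, that proximity of all columns to a small subspace permits a small penalty. The lemma quantifies this effect for sampled features and random inputs.

Let $\mathcal G$ be the convex hull of $\pm f^*,\pm\phi_{h_1},\dots,\pm\phi_{h_D}$, and let $\kappa=v\log(eD)$.

**Lemma 2.** *For a problem in $\mathcal P(\alpha,Q)$, with probability at least $1-e^{-Nv}$ over the draws, every $\delta>0$ satisfies*

$$
\mathcal R(\delta):=E_{x,\sigma}\sup_{g\in\mathcal G,\ \|g\|_\rho\le\delta}|\langle\sigma,g\rangle_N|\le C\big(\delta\sqrt\kappa+\kappa\big),
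$$

*where $\sigma_1,\dots,\sigma_N$ are independent uniform signs.*

The localization method of [13] then gives the following.

**Lemma 3.** *For a problem in $\mathcal P(\alpha,Q)$, let $\delta=C_1\sqrt\kappa$ with $C_1=C_1(\alpha,Q)$ large enough. With probability at least $1-3e^{-Nv}$, all $g\in\mathcal G$ satisfy*

$$
|\langle\xi,g\rangle_N|\le\delta\|g\|_N+\delta^2,\qquad \|g\|_\rho^2\le2\|g\|_N^2+\delta^2. \tag{7}
$$

**Theorem 1** (Upper Bound). *Let $\alpha>1$, $Q\ge1$ and $\eta\in(0,1)$. There are $C_0=C_0(\alpha,Q)$ and $N_0=N_0(\alpha,\eta)$ with the following property. For every problem in $\mathcal P(\alpha,Q)$, every $N\ge N_0$, and any fixed $R,T\ge1$ and $\lambda\ge C_0\Psi(N,D)\log(eD)$, Algorithm 1 has*

$$
\mathcal E(\hat f)\le 400\,\lambda/\eta^2
$$

*with probability at least $1-\eta$.*

*Proof.* Choose $C_0$ so that $\lambda\ge\max\{2\delta^2,1/D,v\}$, and let $\mathcal A$ be the event of Lemma 3. For large $N$ we have $P(\mathcal A^c)\le\min\{1/N,\eta/2\}$, and $1/N\le v\le\lambda$.

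Put $g=\hat f-f^*$ and $M=1+\|\hat w\|_1$, so that $g/M\in\mathcal G$. By Lemma 1, the quantity

$$
\Delta=F(\hat w)-\lambda-\tfrac12\|\xi\|_N^2=\tfrac12\|g\|_N^2-\langle\xi,g\rangle_N+\lambda(M-2)
$$

has $E[\Delta]\le2\lambda$. On $\mathcal A$, (7) gives

$$\langle\xi,g\rangle_N\le\delta\|g\|_N+\delta^2M\le\tfrac14\|g\|_N^2+\tfrac\lambda2(1+M),$$

and therefore

$$
Z:=\tfrac14\|g\|_N^2+\tfrac\lambda2M\le\Delta+3\lambda .
$$

Since $F\ge0$, we always have $\Delta+3\lambda\ge-1/2$. Hence $E[Z1_{\mathcal A}]\le5\lambda+\frac12P(\mathcal A^c)\le6\lambda$. By Markov's inequality, with probability at least $1-\eta$, the event $\mathcal A$ holds and $Z\le12\lambda/\eta$. In that case (7) yields

$$
\|g\|_\rho^2\le2\|g\|_N^2+\delta^2M^2\le8Z+2Z^2/\lambda\le400\lambda/\eta^2.\qquad\square
$$

The lower bound combines three obstacles. Some useful features are rarely drawn, which forces $D$ to be large. Other useful features correlate only faintly with the labels, which forces $\lambda$ to be small. When $D$ is large and $\lambda$ is small, a third group of features fits the noise. We need one elementary fact about the noise.

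**Lemma 4.** *Place $n$ independent uniform signs independently and uniformly on $j$ locations, and let $Y_z$ be the sum of the signs at location $z$. Then $\sum_zY_z^2\ge n/2$ with probability at least $1-8/j$.*

**Theorem 2** (Lower Bound). *For every $\alpha>1$ there are constants $Q,B$ and one problem in $\mathcal P(\alpha,Q)$ with the following property. For every large $N$, with probability at least $1-C/\log N$, Algorithm 1 has*

$$
\mathcal E(\hat f)\ge\Psi(N,RT)/(\log N)^{B}
$$

*simultaneously for all $\lambda>0$ and all $R,T\ge1$.*

*Proof.* Let the noise consist of independent uniform signs. Let $\pi_k\propto k^{-\alpha}$ for $k\ge1$, normalized so that $\sum_k\pi_k=1/3$. The input space is a disjoint union of the blocks below, and each feature vanishes outside its own block.

| Block | Inputs | Features | Probability of each feature | Value of $f^*$ |
|---|---|---|---|---|
| Rare, $k\ge1$ | one point of mass $\pi_k$ | its indicator | $\pi_k2^{-k}$ | $\pi_k2^{-k/2}$ |
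| Faint, $k\ge1$ | one point of mass $\pi_k2^{-k}$ | its indicator | $\pi_k$ | $\pi_k$ |
| Noise, $1\le a\le b$ | $2^a$ equally likely points of total mass $\pi_a\pi_b$ | $r\chi_1,\dots,r\chi_{2^a}$ | $\pi_a\pi_b2^{-b}$ | $0$ |

Here the $\chi_i$ are the rows of a $\pm1$ Hadamard matrix, and $r^2=\min\{1,2^{b-\alpha a}\}$. The remaining mass of $\rho$ goes to a point where all features vanish. The remaining mass of $p$ goes to the zero feature.

To verify (3), take $u=2^{k/2}$ on rare feature $k$, $u=1$ on the faint features, and $u=0$ elsewhere. Then $E[u^2]=2/3$. The features are orthogonal in $L^2(\rho)$, so the nonzero eigenvalues are the numbers $p(h)\|\phi_h\|_\rho^2$. Thus

$$
\sum_i\mu_i^{1/\alpha}\le2\sum_k\pi_k^{2/\alpha}+\Big(\sum_k\pi_k^{2/\alpha}\Big)^2<\infty,
$$

which gives $\mu_i=O(i^{-\alpha})$ and hence (4). Both $F$ and $\mathcal E$ are sums over blocks. Every block index used below is at most $CL$, so its weight $\pi_k$ is at least $cL^{-\alpha}$.

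*Few draws.* For each integer $0\le d\le\log_2(2N)$, consider rare feature $k=d+\lceil\log_2L\rceil$. It is among the first $2^d$ draws with probability at most $\pi_k/L$. With probability at least $1-1/L$, this happens for no $d$. A missing rare feature contributes $\pi_k^32^{-k}$ to the risk. Choosing $D\le2^d<2D$, we obtain

$$
\mathcal E(\hat f)\ge cL^{-3\alpha-1}/D\qquad\text{for all }D\le N. \tag{8}
$$

*Many draws.* Call $\epsilon$ a *level* if $N\epsilon$ is a power of two and $\epsilon_N\le\epsilon\le N^{-1/2}L^{-\alpha-1}$. There are $O(L)$ levels. We show that for each level, outside an event of probability $O(L^{-2})$,

$$
\mathcal E(\hat f)\ge cL^{-4\alpha}\epsilon\qquad\text{for all $\lambda>0$ and all $R,T$ with } RT\ge L^{2\alpha+2}D_\epsilon. \tag{9}
$$

Set $j=2^a=N\epsilon$ and $b=\lfloor\log_2D_\epsilon\rfloor$. Since $D_\epsilon\ge1/\epsilon\ge j$, the noise block $(a,b)$ exists. Since $D_\epsilon=j^\alpha N\epsilon^2$, its amplitude satisfies $r^2\ge N\epsilon^2/2$. Let $\bar\pi=\pi_a\pi_b$, and let $n$ be the number of samples in this block. With sums taken over those samples, define

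$$
s_i=\frac1n\sum\xi\,\chi_i(x),\qquad \Gamma_{ii'}=\frac1n\sum\chi_i(x)\chi_{i'}(x)-1_{\{i=i'\}} .
$$

Finally, put $\lambda_0=\epsilon\sqrt{\bar\pi}/12$ and choose $k$ with $\lambda_0/2<2^{1-k}\le\lambda_0$. The following events do not involve $\lambda,R,T$, and they hold together with probability $1-O(L^{-2})$.

- We have $N\bar\pi/2\le n\le2N\bar\pi$, and faint block $k$ contains at most $N2^{-k}$ samples. This follows from Chernoff's bound, since $N\bar\pi$ and $N2^{-k}$ are at least $N^c$.
- We have $\|\Gamma\|_F\le1/16$. This follows from Markov's inequality, since $E[\|\Gamma\|_F^2\mid n]\le j^2/n\le CL^{-2}$ for such $n$.
- We have $\|s\|_2^2\ge j/(2n)$. This follows from Lemma 4, since $\|s\|_2^2=jn^{-2}\sum_zY_z^2$ and $j\ge N^{2/(\alpha+3)}$.
- All $j$ features of the block occur among the first $\lceil L^{2\alpha+2}D_\epsilon\rceil$ draws. The failure probability is at most $je^{-cL^2}$.

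Suppose first that $\lambda>\lambda_0$. Faint feature $k$ has $|\langle y,\phi\rangle_N|\le2^{1-k}<\lambda$, so its weight is always zero. It contributes $\pi_k^32^{-k}\ge cL^{-4\alpha}\epsilon$ to the risk.

Suppose now that $\lambda\le\lambda_0$. Write the predictor on the noise block as $\sum_i\theta_i\chi_i$. Up to an additive constant and the factor $n/N$, the objective on this block is

$$
\tfrac12\theta^T(I+\Gamma)\theta-s^T\theta+\lambda'\|\theta\|_1,\qquad \lambda'=\frac{N\lambda}{nr}.
$$

Comparison with $\theta=0$ shows that every iterate has $\|\theta\|_2\le4\|s\|_2$.

For each $i$, consider the last iteration whose minimization includes feature $i$. The coefficient it receives there equals its final coefficient $\hat\theta_i$: either that iteration is the last one, or the feature receives weight zero and never returns. The optimality condition at that iteration gives

$$
|s_i-\hat\theta_i|\le\lambda'+4\|s\|_2\|\Gamma_{i\cdot}\|_2 .
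$$

Consequently $\|s-\hat\theta\|_2\le\lambda'\sqrt j+\|s\|_2/4$. Since $r\sqrt n\ge N\epsilon\sqrt{\bar\pi}/2$, we have $\lambda'\le1/(6\sqrt n)$, and so $\lambda'\sqrt j\le\|s\|_2/4$. Thus $\|\hat\theta\|_2\ge\|s\|_2/2$, and the block contributes

$$\bar\pi\|\hat\theta\|_2^2\ge\frac{\bar\pi j}{8n}\ge\frac\epsilon{16}$$

to the risk. This proves (9).

*Conclusion.* With probability $1-O(1/L)$, (8) holds and (9) holds at every level. Since $1/D\le v$ when $D>N$, it remains to bound the risk below by $v$, up to a power of $L$.

Let $\epsilon$ be the largest number of the form $2^a/N$, $a\in\mathbb Z$, that is at most $vL^{-\alpha-1}$. If $\epsilon\ge\epsilon_N$, then $\epsilon$ is a level and $L^{2\alpha+2}D_\epsilon\le D_v\le D$, so (9) applies. Otherwise $v\le2L^{\alpha+1}\epsilon_N<N^{-1/2}$. In that case $D=D_v\le N$ and $Dv\le(2L^{\alpha+1})^{\alpha+3}$, so (8) suffices. $\square$

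### 3.2 Relation to the Kernel Method

Minimizing (1) over $D$ gives the rate of the optimally tuned algorithm.

**Corollary 1** (Exact Exponent). *On every problem in $\mathcal P(\alpha,Q)$, Algorithm 1 with $D\asymp N^{(\alpha+1)/(\alpha+3)}$ and a suitable $\lambda$ has excess risk $O(N^{-(\alpha+1)/(\alpha+3)}\log N)$ at any fixed confidence level. On the problem of Theorem 2, no choice of $\lambda,R,T$, data-dependent or otherwise, improves the exponent.*

The exponent falls short of that in (5) by

$$
\frac{\alpha}{\alpha+1}-\frac{\alpha+1}{\alpha+3}=\frac{\alpha-1}{(\alpha+1)(\alpha+3)}>0 .
$$

On the problem of Theorem 2, ridge regression with the same feature distribution is therefore polynomially more accurate. This is consistent with the training guarantee of [1]. A low $\ell_1$-regularized objective can be reached by fitting noise with rare features, because such fits have small $\ell_1$ norm even when their norm in $\mathcal H$ is large.

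### 3.3 Relation to the Boosting Method

In [1], Algorithm 1 is also viewed as an approximate solver for the $\ell_1$ problem over the entire dictionary, which Boosting with exact greedy steps solves in the limit. Statistically, the approximate solution can be much better than the exact one.

**Corollary 2.** *On the problem of Theorem 2, for large $N$ and with probability at least $1-C/\log N$, every minimizer of $F$ over the entire dictionary, for every $\lambda>0$, has excess risk at least $cN^{-1/2}(\log N)^{-5\alpha-1}$.*

*Proof.* Apply the proof of (9) at the largest level, with a single minimization in which every feature is available. $\square$

Thus limiting the number of draws provides regularization that no value of $\lambda$ can replace. The corollary concerns Boosting run to convergence and makes no claim about early stopping.

## 4 Fourier Features for the Laplacian and Matérn Kernels

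In this section, we show that the gap occurs for a standard feature map. On the real line, let

$$
\phi_{\omega,b}(x)=\cos(\omega x+b),\qquad p(\omega)\propto(1+\omega^2)^{-\alpha/2},\qquad b\sim\mathrm{Unif}[0,2\pi). \tag{10}
$$

These are the Fourier features [2] of the Matérn kernel of smoothness $(\alpha-1)/2$. For $\alpha=2$, the kernel is $\frac12e^{-|x-x'|}$. All features now have the same amplitude, and the objective no longer splits into blocks.

**Theorem 3** (Fourier Features). *For every $\alpha>1$ there is $Q$ with the following property. For every large $N$ and every $\epsilon\in[\epsilon_N,N^{-1/2}]$, there is a problem in $\mathcal P(\alpha,Q)$ with features (10) on which, with probability at least $1-C/L$, Algorithm 1 has*

$$
\mathcal E(\hat f)\ge\epsilon L^{-\alpha-8}
$$

*simultaneously for all $\lambda>0$, $R\ge1$ and $T\le L$ such that*

$$
RT\le L^{\alpha+4}/\epsilon\qquad\text{or}\qquad RT\ge L^{\alpha+4}D_\epsilon .
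$$

*For $\epsilon=\epsilon_N$, these two ranges cover every value of $RT$.*

For the Laplacian kernel with $T\le\log N$, Theorems 1 and 3 give the optimally tuned worst-case rate $N^{-3/5}$ up to logarithms, against $N^{-2/3}$ in (5). Varying $\epsilon$ shows that, with $T\le\log N$, these features attain (1) up to logarithms at every $D\ge\sqrt N$.

**Construction.** Let $m$ be the least even integer with $2^{-m}\le N^{-4}$, and let $S(x)=(\sin x/x)^m$. Then

$$
0\le S(x)\le\min\{1,|x|^{-m}\},\qquad S(x)=E[e^{i\Omega x}],
$$

where $\Omega\in[-m,m]$ is a sum of $m$ independent uniform variables on $[-1,1]$. Set

$$
W=\big\lfloor(N\epsilon^2)^{-1/(\alpha-1)}\big\rfloor,\qquad K=\Big\lfloor\frac{N\epsilon}{L^4W}\Big\rfloor,\qquad j=KW,\qquad\beta=\frac jN,\qquad\omega_0=\Big(\frac{L^{\alpha+6}}{\epsilon}\Big)^{1/\alpha}.
$$

The range of $\epsilon$ gives $W\ge1$ and $N\epsilon/W\ge N^{1/(\alpha+3)}$. For large $N$, it follows that $K\ge3$ and

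$$
\frac{\epsilon}{2L^4}\le\beta\le\frac\epsilon{L^4},\qquad j\epsilon W^{\alpha-1}\le L^{-4},\qquad K^\alpha W\le CD_\epsilon,\qquad 2m\le\omega_0\le j. \tag{11}
$$

The last inequality uses $(\alpha+1)/\alpha<2$.

Let $\rho_0$ be the distribution on the lattice $\frac1j\mathbb Z$ with masses proportional to $S(x)$. Let $z_k=\pi+k/K$ for $k=1,\dots,j$. The input distribution is

$$
\rho=(1-j\epsilon-\beta)\rho_0+\beta\,\delta_{-\pi}+\epsilon\sum_{k=1}^j\delta_{z_k}.
$$

Its three parts have disjoint supports, and the first has weight at least $1/2$. They play the roles of the rare, faint and noise blocks.

Fix a smooth function $f_0$, depending only on $\alpha$, that is supported in $(-4,-2)$ and has $\|f_0\|_{\mathcal H}\le1/2$ and $f_0(-\pi)>0$. The noise consists of independent uniform signs, and the target is

$$
f^*(x)=f_0(x)+\zeta S(x)\cos(\omega_0x),\qquad\zeta=c_0\,\omega_0^{-\alpha/2},
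$$

with $c_0=c_0(\alpha)$ small. Avron et al. [14] similarly use a windowed wave at a rarely sampled frequency in their lower bound for Gaussian Fourier features.

**Lemma 5.** *For large $N$, this problem lies in $\mathcal P(\alpha,Q)$ with $Q$ depending only on $\alpha$, and $\rho_0(|x|>2)\le N^{-3}$. Moreover, there is a set of frequencies of probability at most $C\epsilon L^{-\alpha-5}$ such that every finite combination $f$ of features with frequencies outside it has $\mathcal E(f)\ge c\epsilon L^{-\alpha-7}$.*

Call a set of features a *net* if, for every $(\omega,b)\in[-4mK,4mK]\times[0,2\pi)$, it contains some $(\omega',b')$ with $|\omega-\omega'|\le1/(24W)$ and $|b-b'|\le1/4$. The next lemma shows that the optimality conditions on a net force small residuals at the points $z_k$.

**Lemma 6.** *Let $\nu$ be a signed measure of total variation at most $2$, with finite support contained in $[-2,2]\cup\{-\pi,z_1,\dots,z_j\}$. If $|\int\phi\,d\nu|\le\lambda$ for all features $\phi$ in a net, then for large $N$,*

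$$
\Big(\sum_{k=1}^j\nu(\{z_k\})^2\Big)^{1/2}\le2\lambda+N^{-3}.
$$

*Proof of Theorem 3.* With probability $1-O(1/L)$, none of the first $\lfloor L^{\alpha+4}/\epsilon\rfloor$ frequencies lies in the exceptional set of Lemma 5. This settles the first range.

For the second range, let $N_k$ be the number of samples at $z_k$, and let $Y_k$ be the sum of their noise variables. Let $\bar y(x)$ be the average label at a sampled location $x$. The following events hold together with probability $1-O(1/L)$.

- All samples lie in $X_0=(\frac1j\mathbb Z\cap[-2,2])\cup\{-\pi,z_1,\dots,z_j\}$, by Lemma 5.
- We have $N\epsilon/2\le N_k\le2N\epsilon$ for all $k$, and $\sum_kY_k^2\ge jN\epsilon/4$, by Chernoff's bound and Lemma 4.
- We have $\|\bar y1_{X_0}\|_N^2\le L\beta$, by Markov's inequality. Indeed, the averaged noise on $X_0$ has expected squared empirical norm at most $|X_0|/N\le7\beta$, and $\|f^*\|_\rho^2\le2(\beta+N^{-3})+2\zeta^2\le C\beta$.
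- For all $T\le L$ and $R\ge L^{\alpha+3}D_\epsilon$, the last batch is a net.

To check the last event, divide $[-4mK,4mK]\times[0,2\pi)$ into $O(mKW)$ equal cells with sides at most $1/(24W)$ and $1/4$. By (11), each cell has probability at least $q=cL^{-\alpha}/D_\epsilon$, so a given batch misses it with probability at most $e^{-Rq}$. Summing over cells, $T$ and $R$ gives at most $N^Ce^{-cL^3}$.

Put $\lambda_0=\sqrt{\beta\epsilon}/16$, and suppose first that $\lambda>\lambda_0$. From $F(\hat w)\le F(0)$,

$$
\lambda\|\hat w\|_1\le\langle\bar y,\hat f\rangle_N-\tfrac12\|\hat f\|_N^2\le\tfrac12\|\bar y\|_N^2\le L\beta/2 .
$$

Hence $|\hat f(-\pi)|\le\|\hat w\|_1\le8L\sqrt{\beta/\epsilon}\le8/L$. Since $f^*(-\pi)\ge c$, the point $-\pi$ contributes at least $c\beta$ to the risk.

Suppose now that $\lambda\le\lambda_0$. The residual measure

$$\nu=\frac1N\sum_n\big(y_n-\hat f(x_n)\big)\delta_{x_n}$$

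has total variation at most $\|y-\hat f\|_N\le\|y\|_N\le2$. By (6) for the last batch, Lemma 6 applies, so the vector $(\nu(\{z_k\}))_k$ has norm at most $\sqrt{\beta\epsilon}/4$. On the other hand,

$$
\nu(\{z_k\})=\frac{Y_k}N-\frac{N_k}N(\hat f-f^*)(z_k),
$$

and $(Y_k/N)_k$ has norm at least $\sqrt{\beta\epsilon}/2$. Using $N_k/N\le2\epsilon$, we obtain

$$
\mathcal E(\hat f)\ge\epsilon\sum_k(\hat f-f^*)(z_k)^2\ge\beta/64 .
$$

In both cases (11) completes the proof. $\square$

The restriction on $T$ is used only to make the last batch large. Whether Fourier features show the same gap for many small batches remains open, although Theorem 2 rules out any improvement over the whole class $\mathcal P(\alpha,Q)$.

## References

[1] I. E. H. Yen, T.-W. Lin, S.-D. Lin, P. Ravikumar and I. S. Dhillon. Sparse random features algorithm as coordinate descent in Hilbert space. NIPS, 2014.

[2] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

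[3] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. Foundations of Computational Mathematics, 2007.

[4] A. Rudi and L. Rosasco. Generalization properties of learning with random features. NIPS, 2017.

[5] A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191.

[6] Z. Chen and H. Schaeffer. Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477.

[7] D. Bosch, A. Panahi, A. Özçelikkale and D. Dubhashi. Random features model with general convex regularization: a fine grained analysis with precise asymptotic learning curves. arXiv:2204.02678.

[8] L. Petrini, F. Cagnetta, E. Vanden-Eijnden and M. Wyart. Learning sparse features can lead to overfitting in neural networks. NeurIPS, 2022.

[9] A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. Bernoulli, 2017.

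[10] Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic Journal of Statistics, 2017.

[11] R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

[12] P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[13] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. Annals of Statistics, 2005.

[14] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.

[15] S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013.

[16] R. P. Boas. Entire Functions. Academic Press, 1954.

# Appendix

## A Proof of Lemma 1

Let $F_*=\lambda E|u|+\frac12\|\xi\|_N^2$, and note that $E|u|\le1$. Suppose $w$ minimizes $F$ on some finite set. Let $e$ be its residual, and put $s(h)=(|\langle e,\phi_h\rangle_N|-\lambda)_+$. By convexity of the loss and (6),

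$$
F(w)-F_*\le\langle e,f^*\rangle_N-\lambda E|u|\le E_h[|u(h)|s(h)]\le\big(E_h[s(h)^2]\big)^{1/2}.
$$

Moving coordinate $h$ by $s(h)$, in the direction of the sign of $\langle e,\phi_h\rangle_N$, lowers $F$ by at least $s(h)^2/2$. So minimizing over any set that contains the support of $w$ and one fresh draw lowers $F$ by at least $(F(w)-F_*)_+^2/2$ in expectation.

For the analysis, insert the draws of each batch one at a time and minimize after each insertion, deleting features only at the end of the batch. This leaves the iterates of Algorithm 1 unchanged. Let $a_k$ be the expectation of $F-F_*$ after $k$ draws. Jensen's inequality gives $a_{k+1}\le a_k-(a_k)_+^2/2$. If $a_D>0$, then all earlier $a_k$ are positive and $1/a_{k+1}\ge1/a_k+1/2$. Hence $a_D\le2/D$. $\square$

## B Proof of Lemma 2

We use the maximal form of Bernstein's inequality [15]. If $M$ functions $\psi_k$ satisfy $\|\psi_k\|_\rho\le r$ and $|\psi_k|\le U$, then

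$$
E\max_k|\langle\sigma,\psi_k\rangle_N|\le C\Big(r\sqrt{\log(eM)/N}+U\log(eM)/N\Big). \tag{12}
$$

When $v=N^{-1/2}$, applying (12) to $f^*$ and the $D$ features, with $r=U=1$, proves the lemma.

Otherwise $D=D_v$. Let $J=\lceil Nv\rceil\le2Nv$ and $r^2=8QNv^2$. Let $V_0$ attain the minimum in (4), and put $d_k=\operatorname{dist}_\rho(\phi_{h_k},V_0)$. Since $DJ^{-\alpha}\le Nv^2$,

$$
E\sum_{k\le D}\min\{d_k^2/r^2,1\}\le DQJ^{1-\alpha}/r^2\le J/8 .
$$

The summands are independent and lie in $[0,1]$. By Chernoff's bound, the sum is less than $J$ except with probability $(e/8)^J\le e^{-Nv}$. Fix draws for which it is less than $J$.

Fewer than $J$ draws have $d_k\ge r$. Adjoin these features and $f^*$ to $V_0$, obtaining a space $V$ of dimension at most $2J$, with orthogonal projection $P$. The functions $\psi_k=\phi_{h_k}-P\phi_{h_k}$ satisfy

$$
\|\psi_k\|_\rho\le r,\qquad\sum_k\|\psi_k\|_\rho^2\le Jr^2 .
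$$

They need not be bounded, so let $X_1=\{x:\sum_k\psi_k(x)^2\le Nr^2\}$. Then $\rho(X_1^c)\le J/N$, and $|\psi_k|\le r\sqrt N$ on $X_1$. Each $g\in\mathcal G$ decomposes as

$$
g=g1_{X_1^c}+(Pg)1_{X_1}+\sum_kc_k\psi_k1_{X_1},\qquad\sum_k|c_k|\le1 .
$$

The first term contributes at most $J/N$ to $\mathcal R(\delta)$, because $|g|\le1$. The second contributes at most $\delta\sqrt{2J/N}$, by Cauchy–Schwarz in an orthonormal basis of $V$. By (12), the third contributes at most $Cr\log(eD)/\sqrt N\le C\kappa$. Since $J/N\le2\kappa$, the result follows. $\square$

## C Proof of Lemma 3

Fix draws satisfying Lemma 2. Over $g\in\mathcal G$ with $\|g\|_\rho\le\delta$, let

$$
Z_1=\sup|\langle\xi,g\rangle_N|,\qquad Z_2=\sup\big|\|g\|_N^2-\|g\|_\rho^2\big| .
$$

Symmetrization and contraction [15] give $E[Z_i]\le C\mathcal R(\delta)$. Each $Z_i$ is a supremum of averages of centered variables bounded by $1$, with variance at most $\delta^2$. For such a supremum, Bousquet's inequality [15] gives

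$$Z_i\le2E[Z_i]+\delta\sqrt{2t/N}+2t/N$$

with probability at least $1-e^{-t}$. Taking $t=Nv$, we get $Z_i\le C(\delta\sqrt\kappa+\kappa)\le\delta^2/2$ once $C_1$ is large enough.

This proves (7) when $\|g\|_\rho\le\delta$. Otherwise, apply the two bounds to $\delta g/\|g\|_\rho\in\mathcal G$. They give $\|g\|_\rho^2\le2\|g\|_N^2$ and $|\langle\xi,g\rangle_N|\le\delta\|g\|_\rho/2\le\delta\|g\|_N$. $\square$

## D Proof of Lemma 4

Write $\sum_zY_z^2=n+2\sum_{k<l}\xi_k\xi_l1_{\{x_k=x_l\}}$. The terms of the last sum are centered and uncorrelated, so the variance of $\sum_zY_z^2$ is at most $2n^2/j$. Chebyshev's inequality gives the result. $\square$

## E Proof of Lemma 5

*Norm of the target.* Suppose $f(x)=\int q(\omega)e^{i\omega x}d\omega$ is real. Then $u(\omega,b)=2\operatorname{Re}(q(\omega)e^{-ib})/p(\omega)$ represents $f$ as in (3), and $E[u^2]=2\int|q|^2/p$. This is finite for smooth compactly supported $f$, so $f_0$ exists.

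For $f(x)=\zeta S(x)\cos(\omega_0x)$, the function $q$ is $\zeta/2$ times the sum of the densities of $\Omega+\omega_0$ and $\Omega-\omega_0$. These densities are at most $1/2$ and vanish for $|\omega|>2\omega_0$. Thus $E[u^2]\le C\zeta^2\omega_0^\alpha\le1/4$ for small $c_0$, and (3) holds.

*The lattice distribution.* The Fourier transforms of $S$ and $S^2$ are supported in $[-m,m]$ and $[-2m,2m]$. Poisson summation therefore shows, for $l=1,2$, that

$$
\sum_{x\in\frac1j\mathbb Z}S(x)^l=j\int S^l,\qquad\sum_{x\in\frac1j\mathbb Z}S(x)^le^{i\omega x}=0\ \text{ if }\operatorname{dist}(\omega,2\pi j\mathbb Z)>lm. \tag{13}
$$

We have $S(x)\ge5/6$ for $|x|\le m^{-1/2}$, and so $m^{-1/2}\le\int S^2\le\int S\le4$. Comparing the lattice tail with an integral gives

$$\rho_0(|x|>t)\le4\sqrt m\,t^{1-m}\qquad(t\ge2).$$

For large $N$, it follows that $\rho_0(|x|>2)\le N^{-3}$ and $\int(1+x^2)^{\alpha-1}d\rho_0\le C$.

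*Eigenvalues.* Let $d=\lceil\alpha\rceil$. On an interval of length $t$, either a Taylor polynomial of degree less than $d$ or the zero polynomial approximates $\phi_{\omega,b}$ within $\min\{1,|\omega t|^d\}$. The mean squared error over the features is at most

$$
C\int\min\{1,|\omega t|^{2d}\}\,|\omega|^{-\alpha}d\omega\le Ct^{\alpha-1}.
$$

Given $J$, we use piecewise polynomials separately on the three parts of $\rho$.

- The point $-\pi$ needs one dimension and contributes no error.
- For the points $z_k$, divide $[\pi,\pi+W]$ into $J$ equal intervals. By (11), the error is at most $Cj\epsilon(W/J)^{\alpha-1}\le CJ^{1-\alpha}$.
- For the lattice, divide each $[k,k+1)$, $k\in\mathbb Z$, into $\lfloor J/(1+k^2)\rfloor$ equal intervals, and use the zero function if this number is zero. In either case the mean squared error there is at most $C((1+k^2)/J)^{\alpha-1}$. By the moment bound, the total is at most $CJ^{1-\alpha}$.

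The resulting space has dimension at most $CJ$ and mean squared error at most $CJ^{1-\alpha}$. Since $\sum_i\mu_i\le1$, this proves (4) with $Q$ depending only on $\alpha$.

*Exceptional frequencies.* Take the set $\{\pm\omega_0\}+2\pi j\mathbb Z+[-m,m]$. As $2m\le\omega_0\le j$, its probability is at most $Cm\omega_0^{-\alpha}\le C\epsilon L^{-\alpha-5}$. By (13), every feature with frequency outside this set is orthogonal to $\cos(\omega_0x)$ in $L^2(\rho_0)$. Applying (13) with $l=2$ and $\omega=2\omega_0$, and using the tail bound for the term $f_0$, we get

$$
\int f^*(x)\cos(\omega_0x)\,d\rho_0\ge\frac{\zeta\int S^2}{2\int S}-N^{-3}\ge\frac{\zeta}{16\sqrt m}.
$$

By Cauchy–Schwarz, any combination $f$ of such features has

$$\mathcal E(f)\ge\tfrac12\|f-f^*\|_{\rho_0}^2\ge c\zeta^2/m\ge c\epsilon L^{-\alpha-7}.\qquad\square$$

## F Proof of Lemma 6

The first step is a localized form of the classical sampling argument for band-limited functions, associated with Beurling. It uses Bernstein's derivative inequality [16]: the Fourier transform $H$ of a finite complex measure supported in $[-a,a]$ satisfies $\sup|H'|\le a\sup|H|$.

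Let $\hat\nu(\omega)=\int e^{i\omega x}d\nu(x)$. We claim that

$$
|\hat\nu(\omega_1)|\le2\lambda+2^{1-m}\qquad\text{whenever }|\omega_1|\le\pi mK. \tag{14}
$$

Put $H(\omega)=\hat\nu(\omega)\,S(W(\omega-\omega_1)/m)$. The measure $\nu$ is supported in $[-5W,5W]$, so $H$ is the transform of a measure supported in $[-6W,6W]$. Since $H$ vanishes at infinity, $|H|$ attains its maximum at some $\omega_2$.

If $|\omega_2-\omega_1|\ge2m/W$, then $|H(\omega_2)|\le2^{1-m}$. Otherwise $|\omega_2|\le4mK$. Choose $b$ with $e^{ib}H(\omega_2)=|H(\omega_2)|$, and let $(\omega',b')$ be a point of the net close to $(\omega_2,b)$. Bernstein's inequality gives

$$
\operatorname{Re}\big(e^{ib'}H(\omega')\big)\ge\Big(1-\frac14-\frac{6W}{24W}\Big)|H(\omega_2)|=\tfrac12|H(\omega_2)| .
$$

The left side is at most $\lambda$, because $0\le S\le1$ and $\operatorname{Re}(e^{ib'}\hat\nu(\omega'))=\int\phi_{\omega',b'}\,d\nu$. As $|\hat\nu(\omega_1)|=|H(\omega_1)|\le|H(\omega_2)|$, this proves (14).

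Now take a unit vector $a\in\mathbb R^j$, and let $g(x)=\sum_ka_kS(\pi K(x-z_k))$. Since $S(\pi K(z_k-z_l))=1_{\{k=l\}}$, the random variables $e^{-i\pi K\Omega z_k}$ are orthonormal. By (14) and Cauchy–Schwarz,

$$
\Big|\int g\,d\nu\Big|=\Big|E\Big[\hat\nu(\pi K\Omega)\sum_ka_ke^{-i\pi K\Omega z_k}\Big]\Big|\le2\lambda+2^{1-m}.
$$

We have $g(z_k)=a_k$. Every other point in the support of $\nu$ is at distance more than $1$ from all the $z_k$, so $|g|\le\sqrt j\,2^{-m}$ there. Hence

$$
\sum_ka_k\,\nu(\{z_k\})\le2\lambda+4\sqrt j\,2^{-m}\le2\lambda+N^{-3}.
$$

Maximizing over $a$ proves the lemma. $\square$
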